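# Quantile Based Synchronization for Fast and Exact Learning in Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous learning rules revise one action per round, which makes them slow in large teams. Koochakzadeh and Yazıcıoğlu showed that uncoupled agents can move together without changing the set of stochastically stable states. We give a synchronization that preserves the entire limiting distribution, exactly and at every noise level, and that has a guaranteed speed-up. It needs neither a potential function nor reversibility, and the couplings may depend on the current profile. Suppose that each of the $n$ agents can become coupled to at most $D$ agents within $O(\log n)$ moves per agent. Then the speed-up is at least of order $(n/D)/\log(n/D)$. We also prove that this guarantee is optimal up to a factor of order $\log\log(n/D)$, even among centralized methods. Our method uses shared randomness and occasional global coordination. We illustrate the results on resource conflicts and on coverage control.

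## I. Introduction

A team of agents can often be coordinated by giving each member a utility function and letting it revise its action by a noisy rule such as log-linear learning [2]. The long-run performance of the team is described by the limiting distribution of the resulting Markov chain. The profiles that keep positive mass as the noise vanishes are called stochastically stable [3]. The usual guarantees assume that one agent revises at a time, and they can fail under simultaneous revisions [4], [5]. Koochakzadeh and Yazıcıoğlu [1] used random priorities to let uncoupled agents move together, and proved that this leaves the stochastically stable set unchanged. Their theorem does not bound the speed-up or control the probabilities of the profiles. In Section IV we show that their limiting distribution can be almost singular to the asynchronous one, even as the noise vanishes.

In this paper, we construct a synchronization, for the games, policies and couplings of [1], whose limiting distribution *equals* the asynchronous one at every noise level (Theorem III.7). Thus the stochastically stable states, their weights and all long-run average payoffs are preserved. The speed-up is at least of order $(n/D)/\log(n/D)$, where $D$ is the coupling degree defined below. One might expect $n/D$ to be attainable, since that many agents can always move together. We show that it is not: in some games, no exact synchronization exceeds order $(n/D)\log\log(n/D)/\log(n/D)$ (Theorem III.9).

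The closest results outside game theory come from parallel sampling. Feng, Sun and Yin [6] preserve a Gibbs distribution by updating random independent sets, and Anderson et al. [7] preserve detailed balance for moving particles. These methods use the fact that each single-agent update preserves the target distribution. For a general learning rule, only the average of these updates does. Lubachevsky [8], Feng, Hayes and Yin [9], and Liu and Yin [10] compute asynchronous trajectories in parallel. Their methods can be faster than ours if only a final profile is wanted, but they give no distributional guarantee for the configuration held during the computation. In learning, that configuration is being played and earns the payoffs. Splitting schemes apply to general dynamics but have a long-time bias [11]. To our knowledge, no earlier method combines a guaranteed speed-up with the exact limiting distribution of play for general rules.

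We borrow several standard ideas: the splitting of updates over a short time into small clusters [12], the quantile coupling of a family of distributions (see [13]), and the correction of a distribution by holding times [14], [15]. The impossibility proof uses a synchronizer rule as in [16] and concentration on expanders [17].

Section II gives the background. Section III presents the method, its analysis and the impossibility result. Section IV gives two examples, and Section V concludes.

## II. Preliminaries

### A. Graphs

Graphs are undirected. The *closed neighborhood* of a node consists of the node and its neighbors. There is a constant $h_0>0$ such that, for every large even $m$, some 3-regular graph on $m$ nodes has the following property: every set $S$ of at most $m/2$ nodes has at least $h_0|S|$ neighbors outside $S$ [18]. We call such a graph an *expander*.

### B. Limiting Behavior

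We write $\|\cdot\|$ for total variation distance. If a process with noise parameter $\epsilon$ has limiting distribution $\mu_\epsilon$, a state $a$ is *stochastically stable* if $\lim_{\epsilon\to0^+}\mu_\epsilon(a)>0$.

We use the limit theorem for regenerative processes [19, Ch. VI]. Suppose that a discrete-time process consists of i.i.d. cycles whose length is aperiodic and has finite mean. Then the probability of being at $a$ converges to the expected time at $a$ per cycle, divided by the expected cycle length. Long-run averages of bounded rewards are given by the analogous ratio.

### C. Games

A finite constrained game has agents $I=\{1,\dots,n\}$, profiles $A=\prod_i A_i$, utilities $U_i:A\to\mathbb R$, and feasible sets $C_i(a)\subseteq A_i$ with $a_i\in C_i(a)$. A *policy* $\pi_\epsilon$ gives agent $i$ a distribution on $C_i(a)$. This distribution depends on $a$ only through $a_i$, $C_i(a)$ and the values $U_i(a_i',a_{-i})$ for $a_i'\in C_i(a)$.

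> **Algorithm 1 (asynchronous learning).** In each round, one uniformly chosen agent draws a new action from $\pi_\epsilon$. The other agents keep their actions.

We work on a set $\mathcal A\subseteq A$ of at least two profiles that is closed under feasible unilateral moves, for example $\mathcal A=A$. We assume that the transition matrix $P=P_\epsilon$ of Alg. 1 is irreducible and aperiodic on $\mathcal A$, with limiting distribution $\mu=\mu_\epsilon$. In the long run, Alg. 1 changes $\theta=1-\sum_a\mu(a)P(a,a)$ actions per round.

**Definition** *(Coupling Functions [1]).* The sets $I_i^c(a)\subseteq I$ are *valid* if:

1. $i\in I_i^c(a)$, and $j\in I_i^c(a)$ if and only if $i\in I_j^c(a)$.
2. For each $a_i'\in C_i(a)$, neither $U_i(a_i',a_{-i})$ nor $C_i(a_i',a_{-i})$ changes when the agents $j\notin I_i^c(a)$ switch to arbitrary actions in their sets $C_j(a)$.

We fix valid sets, and call $i$ and $j$ *coupled at $a$* if $j\in I_i^c(a)$.

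**Definition** *(Synchronization).* A *synchronization* is a random sequence $a(0),a(1),\dots$ in $\mathcal A$ such that, in each round $t$, the agents that change action make feasible moves and no two of them are coupled at $a(t)$. Its *speed-up* is the upper limit, as $T\to\infty$, of the expected number of action changes in $T$ rounds divided by $\theta T$. It is *$\eta$-accurate* if
$$\limsup_{T\to\infty}\Big\|\frac1T\sum_{t<T}\operatorname{law}(a(t))-\mu\Big\|\le\eta .$$

This definition places no restriction on memory or communication.

## III. Main Results

We first describe the method and check that it is a synchronization. We then compare the time it spends at each profile with Alg. 1, prove the main theorem, and show that little more is possible.

### A. Proposed Synchronization

**Definition** *(Coupling Degree).* Fix an integer $L$. For $b\in\mathcal A$, consider the profiles reachable from $b$ by feasible unilateral moves, at most $L$ by each agent. The graph $G_b$ joins two agents if they are coupled at one of these profiles. Let $D_L$ be the largest size of a closed neighborhood in any $G_b$.

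If the couplings do not depend on the profile, then $D_L=\max_i|I_i^c|$. The method has positive integer parameters $N,L$ and a real parameter $\gamma$, with
$$100ND_L\le n,\qquad L\ge4\log_2(4N),\qquad 0<\gamma\le 1/N. \tag{1}$$
Put $M=22L$ and $\delta=16N2^{-L}$. Then $L\ge8$ and $\delta\le 1/(16N^3)$.

*Words.* Since the game is finite, all draws from $\pi_\epsilon$ can be realized as functions of a random seed $\xi$ with finitely many values. We use the same function whenever the distribution is the same. A *letter* $(i,\xi)$ tells agent $i$ to update with seed $\xi$. A *random word* has i.i.d. letters, each with a uniform agent and an independent seed.

Let $\nu(u)>0$ be the probability that a random word of length $|u|$ equals $u$. Let $a\cdot u$ be the result of executing $u$ from $a$, letter by letter. Then
$$P^j(a,a')=\sum_{|u|=j}\nu(u)\,\mathbf 1\{a\cdot u=a'\}. \tag{2}$$

*Clusters.* Given a graph $G$ on $I$, link two positions of a word if their agents are equal or adjacent. The connected components are the *$G$-clusters*, which we also regard as subwords. A word is *small at $b$* if each of its $G_b$-clusters has at most $L$ positions. This property does not depend on the order of the letters, and it survives the deletion of letters.

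For a starting profile $a$ and a word $w=w_1\cdots w_\ell$, put $b_s=a\cdot w_1\cdots w_s$ and
$$\sigma=\min\{s\ge0:\ w_{s+1}\cdots w_\ell\text{ is small at }b_s\}.$$
We call $w_{\sigma+1}\cdots w_\ell$ the *remainder*. Its clusters are taken in $G_{b_\sigma}$.

*Deadlines.* For $1\le j\le k$, the function $T_{k,j}(p)=\Pr[\operatorname{Bin}(k,p)\ge j]$ is an increasing bijection of $[0,1]$. Each cluster $K$ of the remainder receives a single priority $\beta_K\in(0,1)$, and its $j$-th letter receives the *deadline* $T_{|K|,j}^{-1}(\beta_K)$. Deadlines increase along a cluster. If $\beta_K$ is uniform, then for each $p$,
$$\#\{\text{letters of }K\text{ with deadline}\le p\}\sim\operatorname{Bin}(|K|,p). \tag{3}$$

Let $E$ be the event that the following two conditions hold.

- **(E1)** Every priority lies in $[2^{-L},1-2^{-L}]$.
- **(E2)** If $\sigma>0$, then $w_\sigma\cdots w_\ell$ has a $(G_{b_{\sigma-1}}\cup G_{b_\sigma})$-cluster with more than $L$ positions, at least half of which have deadlines above $1/8$. Here position $\sigma$ is given deadline $0$.

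To turn deadlines into rounds, we use the increasing bijection $g:[0,1]\to[-1,1]$ given by
$$g(p)=\frac1{\ln(e/p)}-\frac1{\ln(e/(1-p))}.$$
Define $0=p_0<\dots<p_M=1$ by $g(p_r)=-1+r/(11L)$.

> **Algorithm 2 (proposed synchronization).** Repeat the following *stage* with fresh randomness, where $a$ is the profile at its start. First wait one round with probability $1/2$. Then, independently, choose one of two branches.
>
> *Ordinary branch (probability $1-\gamma$).*
> 1. Draw $\ell$ uniformly from $\{N+1,\dots,2N\}$, and draw a random word $w$ of length $\ell$.
> 2. *Slow rounds:* execute $w_1,\dots,w_\sigma$, one per round.
> 3. Draw independent uniform priorities, conditioned on $E$.
> 4. *Fast rounds:* for $r=0,\dots,M-1$, execute simultaneously the letters of the remainder with deadlines in $(p_r,p_{r+1}]$.
>
> *Balancing branch (probability $\gamma$).* Execute a random word of length $2N$, one letter per round. At each prefix $u$, including the empty and the full word, pause for
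> $$\frac{1-\gamma}{\gamma}\Big(c_{|u|}-\frac{\tau_a(u)}{\nu(u)}\Big) \tag{4}$$
> rounds, rounded up or down at random so as to keep this mean.

The quantities in (4) are defined from the ordinary branch. Give each of its rounds a *label*, which lists the letters executed before that round. For a slow round, the label is the executed prefix of $w$. For a fast round, it is $w_1\cdots w_\sigma$ followed by a uniformly random interleaving of the executed prefixes of the clusters. Let $\tau_a(u)$ be the expected number of rounds with label $u$ in an ordinary branch started at $a$. For $0\le j\le2N$, put
$$c_j=\delta+2\sum_{r=0}^{M-1}\Big(\frac8N+\Pr[\operatorname{Bin}(\ell,p_r)=j]+2N\delta\Big), \tag{5}$$
where the probability includes the choice of $\ell$. Lemma III.6 will show that (4) is nonnegative.

The schedule uses seeds only through profiles that have already been visited, so each agent can draw its own seed when it updates. If the couplings are constant, the whole schedule depends only on the coupling graph and on shared randomness. In general, Alg. 2 needs more coordination than the method of [1]. The agents must learn whether any cluster is too large. Slow rounds and balancing also involve the whole team, although they occur in a stage with probability at most $\delta+\gamma$. Balancing branches are long, and our bounds include their length. We count rounds of play and make no claim about the cost of evaluating (4).

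Our first lemma shows that different clusters do not interfere with each other.

**Lemma III.1.** *Let a word be small at $b$, and choose a prefix of each of its $G_b$-clusters. All interleavings of these prefixes lead from $b$ to the same profile, and each letter makes the same move in all of them. At that profile, agents of different clusters are not coupled. Executing the next letters of several clusters simultaneously has the same effect as executing them in any order.*

*Proof.* All letters of one agent lie in one cluster, so each agent occurs at most $L$ times. Hence any interleaving of prefixes leads to one of the profiles in the definition of $G_b$. At that profile, agents of different clusters are not coupled. By validity, moves by some of a set of pairwise uncoupled agents do not alter the update distributions of the others. Their letters therefore make the same moves simultaneously or in any order. Finally, any two interleavings are connected by swaps of consecutive letters from different clusters. ∎

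Next, we show that sharing one priority keeps the deadlines of a cluster apart.

**Lemma III.2.** *Under (E1), each interval $(p_r,p_{r+1}]$ contains at most one deadline of each cluster.*

*Proof.* Let $x<y$ be deadlines $j$ and $j+1$ of a cluster with size $k\le L$ and priority $\beta$. It suffices to show that $g(y)-g(x)\ge1/(11L)$. We have $T_{k,j}(p)=1-T_{k,k+1-j}(1-p)$ and $g(1-p)=-g(p)$. Replacing $(x,y,j,\beta)$ by $(1-y,1-x,k-j,1-\beta)$ if necessary, we may assume that $x\le1/2$.

Since $T_{k,j}(x)=T_{k,j+1}(y)$,
$$\binom kj x^j(1-x)^{k-j}=T_{k,j+1}(y)-T_{k,j+1}(x)=\int_x^y(k-j)\binom kj p^j(1-p)^{k-j-1}\,dp .$$
Put $h=\ln(y/x)$. Bounding the integrand and using $y-x\le yh$ gives
$$\tfrac12\le1-x\le k(y-x)(y/x)^j\le Lyh\,e^{jh}. \tag{6}$$

Put $\lambda=\ln(e/y)$. From $2^{-L}\le\beta=T_{k,j+1}(y)\le2^ky^{j+1}$ we get
$$(j+1)\lambda\le L+2L\ln2\le3L.$$
If $h\le\lambda^2/(9L)$, then $jh\le\lambda/3$. The right side of (6) is then at most $(e/9)\lambda^2e^{-2\lambda/3}\le1/e$, a contradiction. So $h>\lambda^2/(9L)$. Since $\lambda\le3L/2$,
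$$g(y)-g(x)\ge\frac1\lambda-\frac1{\lambda+h}>\frac1{9L+\lambda}>\frac1{11L}.\qquad∎$$

The conditioning in line 3 is mild.

**Lemma III.3.** *For every $a$ and $w$, independent uniform priorities satisfy $E$ with probability at least $1/2$. They violate (E1) with probability at most $\delta/4$.*

*Proof.* There are at most $2N$ clusters, so (E1) fails with probability at most $4N2^{-L}=\delta/4\le1/64$.

Let $\sigma>0$. By minimality, $w_\sigma\cdots w_\ell$ is not small at $b_{\sigma-1}$. It therefore has a $(G_{b_{\sigma-1}}\cup G_{b_\sigma})$-cluster of size $k>L\ge8$. Apart from position $\sigma$, this cluster is a union of clusters of the remainder. By (3), the number of its positions after $\sigma$ with deadline at most $1/8$ has mean at most $k/8$. Condition (E2) holds if this number is at most $k/2-1$. By Markov's inequality, (E2) fails with probability at most $(k/8)/(k/2-1)<1/3$. ∎

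By Lemmas III.1 and III.2, the ordinary branch never moves coupled agents together. It makes the same moves as the sequential execution of $w$, and it ends at $a\cdot w$. Moreover, a round with label $u$ starts at the profile $a\cdot u$.

### B. Relating the Time Spent at Each Profile under Algs. 1 and 2

Pausing can add weight to a label but cannot remove any. We must therefore bound $\tau_a(u)/\nu(u)$ for *every* word $u$, however unlikely it is. We begin by showing that, whatever has already happened, the future is unlikely to supply half of a large cluster.

**Lemma III.4.** *Let all closed neighborhoods of $G$ have size at most $2D_L$. Let $u$ be a fixed word and $v$ a random word of a given length at most $2N$. With probability at least $1-\delta$, no $G$-cluster of $uv$ with more than $L$ positions has at least half of them in $v$.*

*Proof.* Fix a position $x$ of $v$ and condition on its letter. Explore its cluster as follows. For each discovered position, inspect one at a time the uninspected agents in the closed neighborhood of its agent. Inspecting an agent reveals all positions that carry it. When the cluster is exhausted, inspect the remaining agents in any order.

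At every step, the unrevealed positions of $v$ carry independent uniform uninspected agents. Hence the numbers of positions of $v$ revealed at successive inspections have the same joint law as for a fixed inspection order. In particular, the number $X_k$ of positions of $v$ other than $x$ revealed in the first $\min(n,2D_Lk)$ inspections is binomial. Its mean is at most $4ND_Lk/n\le k/25$.

A cluster of size $k$ is exhausted within $2D_Lk$ inspections. If half of it lies in $v$, then $X_k\ge k/2-1$, and
$$\Pr[X_k\ge k/2-1]\le e^{2-k}\,\mathbb E e^{2X_k}\le e^{2-k+(e^2-1)k/25}\le8\cdot2^{-k}.$$
Summing over $k>L$ and over $x$ gives $16N2^{-L}=\delta$. ∎

Taking $u$ empty gives $\Pr[\sigma>0]\le\delta$.

We now write $\Pr_0$ for the experiment in which the priorities are *not* conditioned on $E$. Fix $p\in[0,1]$. Let $u^*$ be $w_1\cdots w_\sigma$ followed by a uniform interleaving of the cluster prefixes with deadlines at most $p$. Let $w^*$ be $u^*$ followed by an independent uniform interleaving of the remaining suffixes. The next lemma says that $u^*$ looks like a prefix of an asynchronous run.

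**Lemma III.5.** *Under $\Pr_0$, the triple $(\sigma,w^*,|u^*|)$ has the same law as $(\sigma,w,J)$, where $J-\sigma\sim\operatorname{Bin}(\ell-\sigma,p)$ given $w$.*

*Proof.* Condition on $\ell$, on $\sigma=s$, on $w_1\cdots w_s$, and on the set of cluster subwords of the remainder. All interleavings of these subwords have the same $\nu$-probability and the same cluster subwords. They all give $\sigma=s$, because the smallness tests at $0,\dots,s$ involve only $w_1\cdots w_s$ and the multiset of later letters. Thus the remainder is a uniform interleaving.

Such an interleaving can be generated as follows. Give each cluster $K$ a set of $|K|$ independent uniform times, assign them to its letters in increasing order, and sort all letters by time. The number of times at most $p$ is $\operatorname{Bin}(\ell-s,p)$, independently of the sorted word. This realizes $(w,J)$.

In this realization, the numbers of times at most $p$ in the clusters are independent $\operatorname{Bin}(|K|,p)$ variables. Given these numbers, the parts before and after $p$ are independent uniform interleavings. By (3), this is also the law of $(w^*,|u^*|)$. ∎

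We can now prove the bound on which exactness rests.

**Lemma III.6.** *For every $a$ and every word $u$ of length $j\le2N$, we have $\tau_a(u)\le c_j\nu(u)$. Moreover, $\sum_jc_j\le51M+1$.*

*Proof.* A slow round has label $u$ only if $w$ starts with $u$ and the rest of $w$ is not small at $a\cdot u$. By Lemma III.4, this has probability at most $\delta\nu(u)$.

By Lemma III.3, fast round $r$ has label $u$ with probability at most $2\Pr_0[u^*=u,\,E]$, where $p=p_r$. We bound $\Pr_0[u^*=u,\,E]$ in three cases.

*Case 1: $p\ge1/8$.* Realize $w$ as the first $\ell$ letters of a random word of length $2N$, and write $\sigma_\ell$ for the resulting value of $\sigma$. Smallness survives deletion, so $\sigma_\ell$ is nondecreasing in $\ell$. We claim that, for every fixed word of length $2N$,
$$\sum_{\ell=N+1}^{2N}\Pr[\operatorname{Bin}(\ell-\sigma_\ell,p)=j-\sigma_\ell]\le1/p. \tag{7}$$

To see this, toss an infinite sequence of coins with heads probability $p$. Say that $\ell$ is *hit* if at some moment there are exactly $j-\sigma_\ell$ heads and $\ell-j$ tails. The left side of (7) is the expected number of hits. Larger values of $\ell$ require more tails and no more heads. So all hits occur with the same number of heads, and the first head after the first hit ends them. This proves (7).

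Lemma III.5 and (7) give $\Pr_0[u^*=u]\le\nu(u)/(pN)\le8\nu(u)/N$.

*Case 2: $p<1/8$ and $\sigma=0$.* Lemma III.5 gives
$$\Pr\nolimits_0[u^*=u,\ \sigma=0]\le\nu(u)\Pr[\operatorname{Bin}(\ell,p)=j].$$

*Case 3: $p<1/8$ and $\sigma>0$.* Suppose that $u^*=u$ and $E$ holds. Then $s=\sigma$ lies in $\{1,\dots,j\}$. By (E2), the word $w^*_s\cdots w^*_\ell$ has a cluster of size greater than $L$ with at least half of its positions after $j$. This cluster is taken in the graph
$$G_{a\cdot u_1\cdots u_{s-1}}\cup G_{a\cdot u_1\cdots u_s},$$
which is determined by $u$ and $s$. By Lemma III.5, $w^*$ is a random word of length $\ell$. Condition on $\ell\ge j$ and on the prefix $u$, and apply Lemma III.4 for each $s$. This gives $\Pr_0[u^*=u,\ \sigma>0,\ E]\le2N\delta\,\nu(u)$.

Adding these bounds gives $\tau_a(u)\le c_j\nu(u)$. There are at most $3N$ values of $j$, so
$$\sum_jc_j\le3N\delta+2M(24+1+6N^2\delta)\le1+51M.\qquad∎$$

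### C. Impact on the Limiting Distribution and the Speed

We are ready for the main result. Let $\Delta(j)=\|P^j(a(0),\cdot)-\mu\|$ be the error of Alg. 1 after $j$ rounds. It is nonincreasing in $j$.

**Theorem III.7.** *Consider any finite constrained game, valid coupling functions and policy for which $P_\epsilon$ is irreducible and aperiodic. Under (1), Alg. 2 is a synchronization with the following properties, for every initial profile.*

1. *The law of $a(t)$ converges to $\mu_\epsilon$. In particular, Algs. 1 and 2 have the same stochastically stable states, with the same weights.*
2. *Each stage lasts at most $1200L$ rounds in expectation, and the law of the profile after $S$ stages is within $\Delta(SN)$ of $\mu_\epsilon$. The speed-up is at least $N/(1200L)$.*
3. *At every round $t$,*
$$\|\operatorname{law}(a(t))-\mu_\epsilon\|\le\Delta\Big(N\Big\lfloor\frac t{22L+1}\Big\rfloor\Big)+(t+4)(\gamma+\delta).$$

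For example, let $D=D_{\lceil4\log_2n\rceil}\le n/100$. Then $N=\lfloor n/(100D)\rfloor$ and $L=\lceil4\log_2(4N)\rceil$ satisfy (1), and the speed-up is at least an absolute constant times
$$\frac{n/D}{\log(n/D)}.$$
Taking $L$ to be a sufficiently large multiple of $\log n$ and $\gamma=\delta$ makes the last term in part 3 negligible over any prescribed polynomial horizon. None of the constants depends on the utilities, the policy or $\epsilon$.

*Proof.* By Lemma III.6, the pauses are well defined, so Alg. 2 is a synchronization. Label the initial waiting round by the empty word, and each balancing round by the prefix already executed. By (4), the expected number of rounds of a stage that carry a given label $u$ of length $j$ is
$$\tfrac12\mathbf 1\{j=0\}+(1-\gamma)\tau_a(u)+\gamma\nu(u)\Big[\mathbf 1\{j<2N\}+\frac{1-\gamma}\gamma\Big(c_j-\frac{\tau_a(u)}{\nu(u)}\Big)\Big].$$
This equals $\rho_j\nu(u)$, where
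$$\rho_j=\tfrac12\mathbf 1\{j=0\}+(1-\gamma)c_j+\gamma\mathbf 1\{j<2N\}.$$
The numbers $\rho_j$ do not depend on $a$. By (2), a stage started at $a$ spends an expected $R(a,a')$ rounds at $a'$ and ends with law $Q(a,\cdot)$, where
$$R=\sum_{j=0}^{2N}\rho_jP^j,\qquad Q=\frac{1-\gamma}N\sum_{\ell=N+1}^{2N}P^\ell+\gamma P^{2N}. \tag{8}$$
Its expected length is $\rho=\sum_j\rho_j\le51M+4\le1200L$.

*Part 1.* The matrix $Q$ is irreducible, and $\mu Q=\mu$. The process regenerates whenever a stage starts at $a(0)$. Stage lengths are bounded, so the cycles have finite mean length. The independent waiting round makes the cycle length aperiodic. On average, a cycle contains $\mu(a)/\mu(a(0))$ stages that start at $a$. The regenerative limit theorem now shows that the law of $a(t)$ converges to $\mu R/\rho$, which equals $\mu$ by (8).

*Part 2.* The matrix $Q^S$ is a mixture of powers $P^j$ with $j\ge SN$, which gives the error bound. A stage makes the same moves as the sequential execution of its word. Started from $\mu$, it therefore changes at least $\theta N$ actions on average. The long-run number of changes per round is thus at least $\theta N/\rho$.

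*Part 3.* Condition on all the waiting coins. Call a stage *regular* if it is ordinary and has $\sigma=0$. Given the past, a stage is irregular with probability at most $\gamma+\delta$. If all stages were regular, round $t$ would be fast round $r$ of stage $S+1$, where $r$ and $S$ are determined by the coins. Here we treat a waiting round as $r=0$. We have $\lfloor t/(M+1)\rfloor\le S\le t$.

Let $Y$ be the profile at the start of fast round $r$ of stage $S+1$, with an arbitrary value if that stage is not ordinary. Then $\Pr[a(t)\ne Y]\le(t+1)(\gamma+\delta)$.

The starting profile $a$ of that stage has law $Q^S(a(0),\cdot)$. Given $a$, Lemma III.3 lets us couple $Y$ with $a\cdot u^*$ under $\Pr_0$, for $p=p_r$, with failure probability at most $\gamma+\delta+\delta/4$. By Lemma III.5, the law of $a\cdot u^*$ is within $\delta$ of $\mathbb E\,P^{\operatorname{Bin}(\ell,p_r)}(a,\cdot)$. Hence the law of $a(t)$ is within $(t+4)(\gamma+\delta)$ of a mixture of the laws $P^j(a(0),\cdot)$ with $j\ge SN$. ∎

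### D. Limits on the Speed-Up

Suppose that the couplings are constant and that every single-agent update preserves $\mu$. Then the random independent sets of [6] give an exact synchronization with speed-up at least $n/D$. We now show that this is impossible in general.

The game consists of a clock and many recorders. Under $\mu$, some recorder has almost always made many updates during a short interval of clock time. A synchronization needs many rounds to make those updates, so its clock must run slowly.

**Lemma III.8.** *For every large even $m$, there is a game with $n_0=m+o(m)$ agents, $n_0\ge m$, zero utilities and constant couplings with $|I_i^c|\le5$, and a closed class $\mathcal A$, for which the following holds under log-linear learning. We have $\theta\ge1/20$, and every $\eta$-accurate synchronization changes at most*
$$Cm\Big(\eta+\frac{\log\log m}{\log m}\Big)$$
*actions per round in the long run, where $C$ is an absolute constant.*

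*Proof.* Let $r=\lfloor m^{1/3}\rfloor$, and let $d$ be a power of two in $[\frac1{32}\ln r,\frac1{16}\ln r]$. Let $k$ be the largest integer with $(k+1)!\le r^{1/4}$, so that $k$ has order $\log m/\log\log m$. A large modulus $B$ will be chosen below.

*Step 1: The game.* Each agent $i$ has a deterministic rule $f_i$, and $C_i(a)=\{a_i,f_i(a)\}$. Since the utilities are zero, a revising agent applies its rule with probability $1/2$.

The *clock* has an agent with action $x_v\in\mathbb Z_B$ at each node $v$ of an expander on $m$ nodes. Its rule adds $1$ to $x_v$, unless a neighbor holds $x_v-1$. We consider clock states that lift to integer functions differing by at most $1$ across each edge. The rule preserves this property. The lift, and its mean $\bar x$, are unique up to a common multiple of $B$.

There are $r$ *recorders*. Each consists of a complete binary tree with $d$ leaves and one *counter* agent. Their rules are:

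- A leaf copies the action of the clock agent to which it is attached.
- An inner node takes the sum of its two children modulo $B$.
- The counter holds $(y,s)\in\mathbb Z_B\times\{0,\dots,k\}$. If the root holds $y$, it replaces $s$ by $\min(s+1,k)$. Otherwise it copies the root into $y$ and sets $s=0$.

Thus $n_0=m+2dr$. Two agents are coupled if one reads the other. We will attach the leaves to distinct clock agents, which gives $|I_i^c|\le5$.

The clock is irreducible. Indeed, raising the minima leads to a constant state, and from a constant state any admissible function above it can be built level by level. A recorder forgets its initial state once its tree has updated from the leaves upward and its counter has then updated $k+1$ times. So there is a unique stationary distribution $\mu$. We let $\mathcal A$ be its support. The chain is aperiodic because $P(a,a)\ge1/2$.

*Step 2: The asynchronous rate.* Follow a lift of the clock and put $\Phi=\sum_v6^{-x_v}$. A blocked agent has a neighbor whose term is six times its own, and each agent has three neighbors. Hence blocked agents contribute at most $\Phi/2$. Each round of Alg. 1 therefore multiplies $\mathbb E\Phi$ by at most $1-5/(24n_0)$. By Jensen's inequality, $\mathbb E\Phi\ge m6^{-\mathbb E\bar x}$. Each clock move raises $\bar x$ by $1/m$, so
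$$\theta\ge\frac{5m}{24n_0\ln6}\ge\frac1{20}.$$

*Step 3: Typical profiles.* Let $x^\circ$ be an integer median of a lifted clock state, and let $S_j=\{v:x_v\ge x^\circ+j\}$. The set $S_j$ contains $S_{j+1}$ and all its neighbors. Thus $|S_{j+1}|\le|S_j|/(1+h_0)$ for $j\ge1$, and the same holds below the median. Both tails are geometric, and $|\bar x-x^\circ|=O(1)$. Consequently there is an absolute constant $\alpha\in(0,1]$ such that every clock state satisfies
$$\frac1m\sum_ve^{\alpha|x_v-\bar x|}\le2. \tag{9}$$

Put $H=65/\alpha$. The *lead* of a recorder is the representative of $y-d\bar x$ modulo $B$ in $(-B/2,B/2]$. Call a profile *typical* if

- all leads are at most $Hd$, and
- some recorder has $s=k$ and lead at least $-Hd$.

We claim that the attachments and $B$ can be chosen so that atypical profiles have $\mu$-mass at most $8/r$.

Attach the leaves independently and uniformly at random. Realize $\mu$ as the law at time $0$ of the stationary continuous-time process in which each agent applies its rule at rate one. Lift the clock trajectory to a nondecreasing integer trajectory. At time $0$, the value $y$ of a recorder is the reduction of an integer $Y$, which is a sum of one earlier clock reading per leaf. Put $Z=Y-d\bar x(0)$.

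The joint law of these variables $Z$ does not depend on $B$. Choose $B>2(H+k)d$ so large that, with probability at least $1-1/r$, they all satisfy $|Z|<B/2$. On this event they equal the leads.

Condition on the clock trajectory. The recorders, including their attachments, are then independent. Every reading is at most the time-$0$ value of the agent that was read. By (9) and the independence of the attachments,
$$\Pr[Z>Hd]\le(2e^{-\alpha H})^d\le e^{-64d}\le r^{-2}.$$
So every $Z$ is at most $Hd$, except with probability $1/r$.

Next, place consecutive time slots of lengths $1/2,1/4,\dots$ starting at time $-2$. Slot $h\ge0$ has length $2^{-h-1}$. Call a recorder *successful* if:

- each tree node of height $h$ updates exactly once in $[-2,0]$, and does so in slot $h$;
- its counter updates at least $k+1$ times in $[-1,0]$;
- each leaf is attached to an agent with $x_v(-2)\ge\bar x(-2)-2/\alpha$.

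These three events are independent. The tree has fewer than $2d$ nodes, and $\sum_h(h+1)d2^{-h}\le4d$, so the first has probability at least $e^{-4d}2^{-4d}$. The second has probability at least $e^{-1}/(k+1)!$. By (9), the third has probability at least $2^{-d}$. A recorder is thus successful with probability at least
$$\frac{e^{-8d-1}}{(k+1)!}\ge\frac{r^{-3/4}}e .$$
Some recorder is successful except with probability $\exp(-r^{1/4}/e)\le1/r$.

The number of clock updates in $[-2,0]$ is Poisson with mean $2m$. Hence $\bar x(0)-\bar x(-2)\le3$, except with probability $2/m\le1/r$. On this event, a successful recorder has $s=k$ and $Z\ge-(3+2/\alpha)d\ge-Hd$.

The total failure probability is at most $4/r$. The attachments are distinct with probability at least $1-(dr)^2/m\ge1/2$. Some choice of distinct attachments therefore has atypical mass at most $8/r$, as claimed. We fix this choice.

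*Step 4: The clock must run slowly.* Consider any synchronization. Let $W_t\le mk$ be the number of clock moves between $a(t)$ and $a(t+k)$. Suppose that both profiles are typical. At time $t+k$, choose a recorder with $s=k$ and lead $z\in[-Hd,Hd]$.

Its value $y$ did not change in these $k$ rounds, because a change resets $s$ and $s$ grows by at most one per round. Its lead at time $t$ was therefore $z+dW_t/m$. No reduction modulo $B$ is needed here, since $B>2(H+k)d$. That lead is at most $Hd$, so $W_t\le2Hm$. It follows that
$$\mathbb EW_t\le2Hm+mk\big(\Pr[a(t)\text{ atypical}]+\Pr[a(t+k)\text{ atypical}]\big).$$

Average over $t$ and divide by $k$. An $\eta$-accurate synchronization makes at most $m(2H/k+2\eta+16/r)$ clock moves per round in the long run. The recorders add at most $2dr$ moves per round. This proves the lemma. ∎

Replacing each agent by a group of agents extends the bound to larger coupling degrees.

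**Theorem III.9.** *There is an absolute constant $C$ with the following property. For all $D\ge6$ and $n\ge CD$, there is an $n$-agent constrained potential game with constant couplings, $|I_i^c|\le D$, and a closed class $\mathcal A$, on which every $\eta$-accurate synchronization of log-linear learning has speed-up at most*
$$C\,\frac nD\Big(\eta+\frac{\log\log(n/D)}{\log(n/D)}\Big).$$

*Proof.* Take the game of Lemma III.8, with $m$ the least even integer that is at least $5n/D$. For large $n/D$, we have $5n/D\le n_0\le6n/D\le n$. Identify each action set with a cyclic group. Replace each agent by $q=\lfloor n/n_0\rfloor$ copies, whose actions sum to the action of the original agent.

A copy may keep its action, or change it so that the sum becomes the value prescribed by the original rule. Couple two copies if their originals are equal or coupled. Then $|I_i^c|\le5q\le D$. Give the remaining $n-qn_0\le n/2$ agents a single action, and keep all utilities zero.

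Let $\mathcal A$ be a closed communicating class of profiles whose sums lie in the class of Lemma III.8. Under Alg. 1, the sums follow the original chain, slowed by a factor of at most two. So their stationary distribution is the original one, and $\theta\ge1/40$. Taking sums maps an $\eta$-accurate synchronization to an $\eta$-accurate synchronization of the original game with the same number of moves. Lemma III.8 gives the bound. ∎

With $\eta=0$, this shows that the speed-up guaranteed by Theorem III.7 is optimal up to a factor of order $\log\log(n/D)$.

## IV. Examples: Resource Conflicts and Graph Coverage

### A. Resource Conflicts

This example shows that part 1 of Theorem III.7 fails for the algorithm of [1]. In that algorithm, every agent draws an intended action. An agent that intends to move competes with probability $1-\kappa$, where $\kappa\in(0,1)$ is the inertia. It moves if its uniform random priority beats those of all coupled competitors.

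Split the agents into $n/2$ coupled pairs with actions in $\{0,1\}$. Both members of a pair receive $-1$ if both play $1$, and $0$ otherwise. Under asynchronous log-linear learning, the pairs are independent in the limiting distribution. As $\epsilon\to0$, each pair becomes uniform on $\{00,01,10\}$.

Under the algorithm of [1], the pairs also evolve independently. Put $q=(1-\kappa)/2$. As $\epsilon\to0$, the state $11$ becomes transient. A pair moves from $00$ to each of $01$ and $10$ with probability $q(1-q/2)$, and returns with probability $q$. The mass of $00$ therefore tends to $1/(3-q)$ instead of $1/3$.

By the law of large numbers, the distance between the two zero-noise limiting distributions tends to $1$ as $n\to\infty$, for every fixed $\kappa$. In contrast, $D_L=2$ here, so Alg. 2 is exact at every noise level and has speed-up at least of order $n/\log n$.

### B. Graph Coverage

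In the coverage game considered in [1], robots move along the edges of a graph and cover the nodes within distance one. Each robot earns the value of the nodes that it alone covers. Let the graph be a subgraph of the square grid, and forbid moves to occupied nodes. Let $\mathcal A$ be the set of profiles reachable from a deployment on distinct nodes, and let the policy give positive probability to every feasible action.

Coupling the robots within distance $4$ is valid, since robots farther apart remain at distance at least $3$ after one move each. Robots adjacent in $G_b$ are within distance $2L+4$ at $b$, so $D_L\le(4L+9)^2$. With $L=\lceil4\log_2n\rceil$, Theorem III.7 gives a speed-up at least of order $n/\log^3n$, with exactly the asynchronous limiting distribution of the covered value.

The occupancy constraint matters here. If all robots may gather at one node, then $D_L=n$ and (1) cannot be met.

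## V. Conclusion

We strengthened the invariance of stochastically stable states in [1] to the invariance of the whole limiting distribution, at every noise level and for general games and policies. The speed-up is at least of order $(n/D)/\log(n/D)$, and a nearly logarithmic loss relative to $n/D$ is unavoidable. The results are asymptotic, and the constants have not been optimized. It remains open whether the $\log\log$ gap can be closed, and whether exactness is possible with purely local communication.
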